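\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}

\title[Lebesgue constants of subsampled nodes]
{Lebesgue constants of subsampled nodes for dimension weighted interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error estimates for the dimension weighted fast multipole method of Harbrecht, Multerer and Quizi contain the Lebesgue constant of a weighted total degree space of dimension $n$. This constant is at most $n$ for Fekete points, which the method imitates by selecting nodes from a finite candidate set. We study how far the bound can be improved when the radii of analyticity grow algebraically, the degree tends to infinity, and the number of variables is so large that the space no longer depends on it. With high probability, \emph{every} choice of $n$ nodes among $\exp(n^{o(1)})$ independent uniform candidates has a Lebesgue constant of at least $n^{1-o(1)}$. The same holds for the first $n^{1+o(1)}$ Halton points. In contrast, we construct $n$ nodes with Lebesgue constant $n^{1/2+o(1)}$, and this exponent is optimal. To reach it by subsampling, $\exp(n^{1-o(1)})$ uniform candidates are necessary and $\exp(\mathcal O(n\log n))$ are sufficient.
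\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Black-box fast multipole methods replace a kernel in its farfield by a polynomial interpolant. If the data sites have many coordinates of decreasing importance, tensor product interpolation is too expensive. Harbrecht, Multerer and Quizi \cite{HMQ} therefore interpolate in a weighted total degree space, whose dimension we denote by $n$. Their estimates of the interpolation and compression errors carry the factor $1+L$, where $L$ is the Lebesgue constant of the nodes, see \cite[Corollary~4.9 and Section~5.3]{HMQ}. For this factor, they point to the bound $L\le n$ for Fekete points. Since these points are out of reach, they use approximate Fekete points, see \cite{BDSV}, which a pivoted QR decomposition extracts from a set of Halton candidates. One may hope that more candidates, or a better selection rule, will push $L$ well below $n$.

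Earlier work leaves this question open. The nodes of maximal Vandermonde determinant in a candidate set satisfy $L\le Cn$, where $C$ is the norming constant of that set, see \cite{BCLSV}. For sparse Leja grids on the cube, the general bounds are higher powers of $n$, see \cite{CCS,HH}. In an arbitrary function space, interpolation cannot do better than order $n$. However, Krieg, Pozharska, Ullrich and Ullrich \cite{KPUU} have shown that $2n$ samples always admit a projection of norm $\mathcal O(\sqrt n)$, and they find these samples by subsampling random points. The order $\sqrt n$ is also known from linear interpolation on the cube, see, e.g., \cite{Bos}, and from the projection constants of Walsh polynomials of bounded degree, see \cite{DGMMM}.

In this article, we show that the order $\sqrt n$ is essentially attained without any oversampling, but that no rule can find such nodes in a random candidate set of feasible size. We summarize the results for radii of analyticity which grow like a power of the coordinate index, as in \cite{HMQ}. The degree tends to infinity, and the number of variables is large enough for the polynomial space to be independent of it.

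The main contribution is a lower bound which holds simultaneously for all subsets of a candidate set. Draw $M\ge n$ independent uniform points, where $\log M\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$. With high probability, any $n$ of them satisfy
\[
L\ge\frac{n^{1-o(1)}}{\sqrt{\log M}}.
\]
For polynomially many random candidates, even an exhaustive search thus fails to lower the exponent of the Fekete bound. Part of this loss is visible for smooth data: at approximate Fekete points from such candidates, the expected interpolation error of a linear function exceeds its best approximation error by a factor of at least $n^{3/4-o(1)}$. For the first $M$ Halton points, we obtain the deterministic bound $L\ge n^{3/2-o(1)}/\sqrt M$, which is informative only for $M<n^2$.

The second contribution is a set of exactly $n$ nodes with $L=n^{1/2+o(1)}$. More generally, the construction gives the best dimension independent growth rate of $L$ whenever some power of the inverse radii is summable. Hence, the obstruction lies in the subsampling and not in the polynomial space.

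The lower bound is a statement about the best conditioned square submatrix of a tall random matrix. The worst conditioned one has been studied in \cite{YWS}. For a single square matrix with independent entries, the intermediate singular values are estimated in \cite{Ngu,Sza,Wei}. Our spectral lemma follows these works, especially the use of column selection in \cite{Ngu}, and a similar argument with sums of inverse squares appears in \cite{HC}. Here, only some columns of the matrix are independent, the estimates have to hold for all subsets of rows at once, and they have to be transferred to the norm from $\ell^\infty$ to $\ell^1$.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:lower} contains the lower bounds for random and for Halton candidates, and Section~\ref{sec:upper} the construction of the nodes. Both sections deal with general weights. In Section~\ref{sec:algebraic}, we specialize to the weights of \cite{HMQ}. Section~\ref{sec:conclusion} records what remains open.

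We write $A\lesssim B$, or $B\gtrsim A$, if $A\le CB$ with a constant $C$ that does not depend on the degree, the number of variables or the number of candidates. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|T\|_{\infty\to1}:=\max_{\|w\|_\infty\le1}\|Tw\|_1$. Index sets as subscripts select rows and columns.

\section{Problem statement}\label{sec:problem}
Let $0<\omega_1\le\omega_2\le\ldots$ be a sequence of weights. For $d\in\N$ and $q>0$, set
\[
\Lambda:=\Big\{\alpha\in\N_0^d:\sum_{j=1}^d\omega_j\alpha_j\le q\Big\},\qquad
\Pcal:=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\},\qquad n:=|\Lambda|.
\]
We work on $Q:=[-1,1]^d$. As $\Lambda$ is downward closed, this is equivalent to working on $[0,1]^d$.

\begin{definition}
A set $\Xi=\{\xi_1,\ldots,\xi_n\}\subset Q$ is \emph{unisolvent} if the Vandermonde matrix $[\xi_i^\alpha]_{i\le n,\,\alpha\in\Lambda}$ is invertible. In this case, we denote the Lagrange basis of $\Pcal$ by $\ell_1,\ldots,\ell_n$ and the interpolation operator by $\Ical_\Xi$. Its norm in $C(Q)$ is the \emph{Lebesgue constant}
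\[
L(\Xi):=\max_{x\in Q}\sum_{i=1}^n|\ell_i(x)|
=\max_{0\ne p\in\Pcal}\frac{\|p\|_{C(Q)}}{\max_i|p(\xi_i)|}.
\]
The infimum of $L(\Xi)$ over all unisolvent sets is called $L^\star$.
\end{definition}

Fekete points show that $L^\star\le n$. Our lower bounds come from the variables which only just fit into the index set.

\begin{definition}
The variable $x_j$, $j\le d$, is \emph{active} if $\omega_j\le q$, and \emph{isolated} if $q-\omega_1<\omega_j\le q$. We write $d_q$ for the number of active variables and $m$ for the number of isolated ones.
\end{definition}

If $x_j$ is isolated, the only monomial in $\Pcal$ which involves $x_j$ is $x_j$ itself.

\begin{lemma}\label{lem:T}
Let $m\ge1$ and let $\Xi$ be unisolvent. Let $Z\in\R^{n\times m}$ contain the isolated coordinates of the nodes, and let $T\in\R^{n\times m}$ contain in its $i$-th row the coefficients of the isolated variables in $\ell_i$. Then $Z^\intercal T=\Id$, and the columns of $T$ are orthogonal to the other $n-m$ columns of the Vandermonde matrix. Moreover,
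\[
L(\Xi)\ge\|T\|_{\infty\to1}\ge\sqrt{m/2}.
\]
\end{lemma}

\begin{proof}
The first two claims follow by comparing the coefficients of the isolated variables in $x^\alpha=\sum_i\xi_i^\alpha\ell_i(x)$, $\alpha\in\Lambda$. Given $w\in[-1,1]^m$, let $x^\pm\in Q$ have the isolated coordinates $\pm w$ and zeros elsewhere. Then $2(Tw)_i=\ell_i(x^+)-\ell_i(x^-)$, whence $\|Tw\|_1\le L(\Xi)$. Finally, averaging over $w\in\{-1,1\}^m$ and using Khintchine's inequality gives
\[
\|T\|_{\infty\to1}\ge\frac1{\sqrt2}\sum_i\Big(\sum_jT_{ij}^2\Big)^{1/2}
\ge\frac1{\sqrt{2m}}\sum_{i,j}|T_{ij}|
\ge\frac{\tr(Z^\intercal T)}{\sqrt{2m}}=\sqrt{m/2}.\qedhere
\]
\end{proof}

We call the weights \emph{algebraic} if
\begin{equation}\label{eq:algebraic}
\omega_j=r\log j+\gamma+o(1)\quad\text{as }j\to\infty,\qquad r>0,\ \gamma\in\R.
\end{equation}
This covers the choice $\omega_j=\log\big(2\tau_j+(1+4\tau_j^2)^{1/2}\big)$ of \cite{HMQ} for radii $\tau_j$ proportional to $j^r$. The space $\Pcal$ stops depending on $d$ once $\omega_d>q$. In this regime, isolated variables are abundant.

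\begin{lemma}\label{lem:count}
Assume \eqref{eq:algebraic} and $\omega_d>q$, and put $n':=\sum_{\alpha\in\Lambda}\prod_j(2\alpha_j+1)$. As $q\to\infty$, each of the numbers $m\le d_q\le n\le n'$ equals $e^{(1/r+o(1))q}$.
\end{lemma}

\begin{proof}
By \eqref{eq:algebraic}, we have $|\{j\in\N:\omega_j\le t\}|=(1+o(1))e^{(t-\gamma)/r}$ as $t\to\infty$. Hence,
\[
m=\big(1-e^{-\omega_1/r}+o(1)\big)e^{(q-\gamma)/r}.
\]
On the other hand, for every $\sigma>1/r$,
\[
n'\le e^{\sigma q}\prod_{j=1}^\infty\sum_{i=0}^\infty(2i+1)e^{-\sigma\omega_ji},
\]
and the product converges because $\sum_je^{-\sigma\omega_j}<\infty$.
\end{proof}

\section{Nodes subsampled from a candidate set}\label{sec:lower}
\subsection{A spectral estimate}
We begin with a deterministic lemma, which locates an eigenvalue by means of the inverses of principal submatrices. The first step of its proof is the averaging identity behind volume sampling, see \cite{AB}.

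\begin{lemma}\label{lem:spectral}
Let $G\in\R^{N\times N}$ be symmetric with eigenvalues $\lambda_1\ge\ldots\ge\lambda_N>0$. Let $v>0$ and $k\in\N$ with $48k\le N$, and assume that
\begin{equation}\label{eq:traces}
\frac v2|S|^2\le\tr\big((G_{S,S})^{-1}\big)\le\frac{3v}2|S|^2
\quad\text{for all index sets $S$ with $|S|\ge k$}.
\end{equation}
Then $\lambda_k\ge N/(1152\,vk^2)$.
\end{lemma}

\begin{proof}
Put $t_s:=\sum_{i\ge s}\lambda_i$, and let $e_s=\sum_{|S|=s}\det G_{S,S}$ be the $s$-th elementary symmetric function of the eigenvalues. For $k\le s\le N$, Cramer's rule and \eqref{eq:traces} yield
\[
(N-s+1)e_{s-1}=\sum_{|S|=s}\det(G_{S,S})\tr\big((G_{S,S})^{-1}\big)\ge\frac v2s^2e_s.
\]
Moreover,
\[
se_s=\sum_{|J|=s-1}\Big(\prod_{i\in J}\lambda_i\Big)\sum_{i\notin J}\lambda_i\ge e_{s-1}t_s.
\]
Thus $t_s\le2N/(vs)$, and in particular $t_{48k}\le N/(24vk)$.

Next, split the spectral decomposition as $G=G'+G''$, where $G'$ belongs to $\lambda_1,\ldots,\lambda_k$. If $|S|=2k$, the kernel of $G'_{S,S}$ contains orthonormal vectors $w_1,\ldots,w_k$. By the Cauchy-Schwarz inequality and \eqref{eq:traces},
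\[
k^2\le\Big(\sum_iw_i^\intercal G_{S,S}w_i\Big)\Big(\sum_iw_i^\intercal(G_{S,S})^{-1}w_i\Big)
\le\tr(G''_{S,S})\cdot6vk^2.
\]
The average of $\tr(G''_{S,S})$ over these sets $S$ is $2kt_{k+1}/N$. Hence $t_{k+1}\ge N/(12vk)$, and we arrive at
\[
48k\lambda_k\ge t_{k+1}-t_{48k}\ge\frac N{24vk}.\qedhere
\]
\end{proof}

\subsection{Random candidates}
Let $m\ge1$ and $M\ge n$, so that $M\ge n>m$. Let $\mu$ be a probability measure on $[-1,1]$ with mean zero and variance $v>0$, for instance the uniform or the Chebyshev measure. In this subsection, constants may depend on $v$. We consider candidates $z_1,\ldots,z_M\in Q$ with the following property.
\begin{itemize}
\item[(R)] The matrix $Z\in\R^{M\times m}$ of their isolated coordinates has independent entries with law $\mu$, and it is independent of all other coordinates.
\end{itemize}
Nothing is required of the other coordinates. By conditioning, we may regard them as fixed.

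We call $I\subset\{1,\ldots,M\}$ unisolvent if $|I|=n$ and $\{z_i:i\in I\}$ is unisolvent. For such $I$, let $T^I$ be the matrix from Lemma~\ref{lem:T}, with its rows indexed by $I$, and let $G^I:=(T^I)^\intercal T^I$.

The Hanson-Wright inequality \cite[Theorem~1.1]{RV} provides a constant $c_0=c_0(v)\in(0,1]$ such that
\begin{equation}\label{eq:HW}
\mathbb P\big(|\zeta^\intercal A\zeta-v\tr A|>vN/4\big)\le2e^{-c_0N}
\end{equation}
whenever $\zeta$ has independent entries with law $\mu$, $\|A\|_2\le1$ and $\operatorname{rank}A\le N$. We fix
\begin{equation}\label{eq:parameters}
k:=\Big\lceil2\sqrt{n\log(M)/c_0}\Big\rceil,\qquad
a:=\lfloor c_0m/6\rfloor,\qquad b:=\lceil\log M\rceil.
\end{equation}
The traces in \eqref{eq:traces} turn out to be quadratic forms of rank $|S|^2$. They therefore concentrate well enough for a union bound over all choices of nodes.

\begin{lemma}\label{lem:traces}
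With probability at least $1-2M^{-2n}$, the matrix $G^I$ satisfies \eqref{eq:traces} for every unisolvent $I$.
\end{lemma}

\begin{proof}
Fix a set $I$ of $n$ indices and a set $S$ of $s\ge k$ isolated variables. From the Vandermonde matrix of $(z_i)_{i\in I}$, remove the $s$ columns $Z_{I,S}$. Let $P$ be the orthogonal projection onto the orthogonal complement of the remaining columns. Since the variables in $S$ are isolated, $P$ is independent of $Z_{I,S}$.

Suppose that $I$ is unisolvent. Then $P$ has rank $s$. By Lemma~\ref{lem:T}, the columns of $Y:=T^I_{I,S}$ form a basis of its range, and $Z_{I,S}^\intercal Y=\Id$. Consequently, $P=Y(G^I_{S,S})^{-1}Y^\intercal$ and
\[
\tr\big((G^I_{S,S})^{-1}\big)=\tr(Z_{I,S}^\intercal PZ_{I,S}).
\]
If \eqref{eq:traces} fails for $S$, we are therefore in the event
\[
\operatorname{rank}P=s\quad\text{and}\quad
\big|\tr(Z_{I,S}^\intercal PZ_{I,S})-vs^2\big|>vs^2/4.
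\]
We condition on $P$ and apply \eqref{eq:HW} with $A=\Id_s\otimes P$ and $N=s^2$. This bounds the probability of the event by $2e^{-c_0k^2}\le2M^{-4n}$. There are at most $M^n2^m\le M^{2n}$ pairs $(I,S)$.
\end{proof}

Lemmas~\ref{lem:spectral} and \ref{lem:traces} bound $k$ singular values of $T^I$ from below. The next lemma will prevent the corresponding singular vectors from being concentrated on a few nodes.

\begin{lemma}\label{lem:rows}
Let $a\ge1$. With probability at least $1-2M^{-2a}$, every $R\subset\{1,\ldots,M\}$ with $1\le|R|\le a$ admits a subspace $E_R\subset\R^R$ of codimension at most $2b$ such that
\[
\frac{vm}2\|u\|_2^2\le\|Z_R^\intercal u\|_2^2\le\frac{3vm}2\|u\|_2^2
\quad\text{for all }u\in E_R.
\]
\end{lemma}

\begin{proof}
Fix $R$. Put $B:=Z_RZ_R^\intercal-vm\Id$ and $f(Y):=\tr(Y^\intercal BY)$ for $Y\in\R^{R\times b}$. The ball $\{\|Y\|_2\le1\}$ contains a $1/8$-net for the spectral norm with at most $17^{ab}\le e^{3ab}$ elements. We apply \eqref{eq:HW} with $A=\Id_m\otimes YY^\intercal$ and $N=mb$. Since $c_0m\ge6a$, we find that $|f|\le vmb/4$ on the whole net, except with probability $2e^{-3ab}\le2M^{-3a}$.

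Let $f^*$ be the maximum of $|f|$ on the ball. Polarization gives $|\tr(Y^\intercal BY')|\le2f^*\|Y\|_2\|Y'\|_2$. For two points of the ball at distance at most $1/8$, it follows that
\[
|f(Y)-f(Y')|=\big|\tr\big((Y-Y')^\intercal B(Y+Y')\big)\big|\le f^*/2.
\]
Hence $f^*\le vmb/2$. Inserting orthonormal eigenvectors as the columns of $Y$, we see that $B$ has fewer than $b$ eigenvalues above $vm/2$ and fewer than $b$ eigenvalues below $-vm/2$. Let $E_R$ be the span of the other eigenvectors. A union bound over the at most $M^a$ sets $R$ finishes the proof.
\end{proof}

To pass from singular values to the Lebesgue constant, we use Grothendieck's factorization theorem, in the way it is used for column selection in \cite{Tro}. It states that every real matrix can be written as
\begin{equation}\label{eq:Groth}
T=D_1T'D_2\quad\text{with}\quad\|T'\|_2\le2\|T\|_{\infty\to1},
\end{equation}
where $D_1,D_2$ are nonnegative diagonal matrices with $\tr(D_1^2)=\tr(D_2^2)=1$. We can now prove the main result, which holds for arbitrary $\omega$, $q$ and $d$.

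\begin{theorem}\label{th:random}
There is a constant $c=c(v)>0$ with the following property. Let $m\ge1$, $M\ge n$ and $n\log M\le cm^2$, and let the candidates satisfy \textup{(R)}. Then, with probability at least $1-M^{-cm}$, every unisolvent set $\Xi\subset\{z_1,\ldots,z_M\}$ satisfies
\[
L(\Xi)\ge c\,\frac{m^2}{n\sqrt{\log M}}.
\]
\end{theorem}

\begin{proof}
The assumptions imply $m\ge\log(2)/c$. If $c$ is small enough, the parameters \eqref{eq:parameters} therefore satisfy
\begin{equation}\label{eq:small}
k\le m/200,\qquad\max\{2,c_0m/12\}\le a<n,\qquad b\le3\log M.
\end{equation}
The conclusions of Lemmas~\ref{lem:traces} and \ref{lem:rows} both hold, except with probability $4M^{-2a}\le M^{-a}\le M^{-cm}$. We assume them from now on. Fix a unisolvent $I$, let $L$ be its Lebesgue constant, and write $T:=T^I$ and $G:=G^I$.

Factorize $T$ as in \eqref{eq:Groth}. Let $R\subset I$ consist of the positions of the $a$ largest diagonal entries of $D_1$. The other entries are at most $a^{-1/2}$. Let $J$ consist of the positions at which $D_2$ is at most $\sqrt{2/m}$, so that $|J|\ge m/2$. By Lemma~\ref{lem:T},
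\begin{equation}\label{eq:submatrix}
\|T_{I\setminus R,J}\|_2\le2L\sqrt{\frac2{am}}.
\end{equation}
We show that this submatrix still has a large singular value.

The matrix $G_{J,J}$ inherits \eqref{eq:traces} from $G$, and $48k\le|J|$. By Lemma~\ref{lem:spectral}, there is a $k$-dimensional space $W\subset\R^m$ of vectors supported in $J$ such that
\begin{equation}\label{eq:W}
\|w\|_2\le48k\sqrt{v/m}\,\|Tw\|_2\quad\text{for all }w\in W.
\end{equation}
Put $R_0:=R$, and partition $I\setminus R$ into $g\le n/a$ nonempty sets $R_1,\ldots,R_g$ with at most $a$ elements each. The requirements $(Tw)_{R_i}\in E_{R_i}$, $i=0,\ldots,g$, amount to at most
\[
2b(g+1)\le\frac{4bn}a\le\frac{144\,n\log M}{c_0m}\le\frac{36k^2}m<k
\]
linear conditions on $w$. Hence, some $w\in W\setminus\{0\}$ meets all of them.

For $u:=Tw$, Lemma~\ref{lem:T} gives $w=Z_I^\intercal u=\sum_{i=0}^gZ_{R_i}^\intercal u_{R_i}$. We use the lower estimate of Lemma~\ref{lem:rows} for $i=0$ and the upper estimate for $i\ge1$. Together with the Cauchy-Schwarz inequality, they yield
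\[
\sqrt{\frac{vm}2}\,\|u_R\|_2\le\|w\|_2+\sqrt{\frac{3vm}2}\sqrt{\frac na}\,\|u_{I\setminus R}\|_2.
\]
In view of \eqref{eq:W} and $48\sqrt2\,k/m\le1/2$, this implies
\[
\|u_R\|_2\le\tfrac12\|u\|_2+\sqrt{3n/a}\,\|u_{I\setminus R}\|_2,
\quad\text{and hence}\quad
\|u\|_2\le6\sqrt{n/a}\,\|u_{I\setminus R}\|_2.
\]
Since $w$ is supported in $J$, the estimates \eqref{eq:submatrix} and \eqref{eq:W} now give
\[
\frac{\sqrt m}{48k\sqrt v}\|w\|_2\le\|u\|_2\le12L\sqrt{\frac na}\sqrt{\frac2{am}}\,\|w\|_2.
\]
Thus $L\gtrsim am/(k\sqrt n)\gtrsim m^2/(n\sqrt{\log M})$, and it remains to decrease $c$.
\end{proof}

\begin{remark}
For $\omega_j=q=1$, all variables are isolated. In this case, the theorem says that linear interpolation at any $d+1$ out of $M\le e^{cd/2}$ random points has, with high probability, a Lebesgue constant $\gtrsim d/\sqrt{\log M}$.
\end{remark}

A large Lebesgue constant need not be visible for smooth data. Here it is, provided that the selection rule looks only at the Vandermonde matrix, as the pivoted QR decomposition does.

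\begin{corollary}\label{cor:error}
Let $m$ and $M$ be as in Theorem~\ref{th:random}, and let the candidates be independent and uniform in $Q$. Let the unisolvent set $\Xi$ be selected by a measurable rule which depends only on their active coordinates. If $x_j$ is not active and $f(x):=x_j$, then
\[
\E\|f-\Ical_\Xi f\|_{C(Q)}\gtrsim\frac m{(n\log M)^{1/4}},
\quad\text{whereas}\quad\min_{p\in\Pcal}\|f-p\|_{C(Q)}=1.
\]
\end{corollary}

\begin{proof}
No element of $\Pcal$ depends on $x_j$. This proves the second claim. Setting $x_j=0$ and arguing as in Lemma~\ref{lem:T}, we also get $\|f-\Ical_\Xi f\|_{C(Q)}\ge\|T^\intercal\zeta\|_1$, where $\zeta$ contains the $j$-th coordinates of the nodes.

Condition on the active coordinates. Then $T$ and $G=T^\intercal T$ are fixed, while the entries of $\zeta$ are independent and uniform. Khintchine's inequality gives the lower bound $\gtrsim\sum_iG_{ii}^{1/2}$ for the conditional expectation of $\|T^\intercal\zeta\|_1$.

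By Lemma~\ref{lem:traces}, the estimate \eqref{eq:traces} holds with probability at least $1/2$. For $|S|=k$, it implies
\[
\sum_{i\in S}G_{ii}^{-1}\le\tr\big((G_{S,S})^{-1}\big)\le\frac{3v}2k^2.
\]
By Jensen's inequality, the mean of $G_{ii}^{1/2}$ over $i\in S$ is then at least $(3vk/2)^{-1/2}$. Averaging over $S$ shows $\sum_iG_{ii}^{1/2}\gtrsim m/\sqrt k$, and the claim follows from \eqref{eq:parameters}.
\end{proof}

\subsection{Halton candidates}
In this subsection, we use the cube $[0,1]^d$. For $i=\sum_\nu i_\nu p^\nu$ with digits $0\le i_\nu<p$, let $\phi_p(i):=\sum_\nu i_\nu p^{-\nu-1}$. The $i$-th Halton point is $(\phi_{p_1}(i),\ldots,\phi_{p_d}(i))$, where $p_1<p_2<\ldots$ are the primes. Theorem~\ref{th:random} does not apply to these points. For short initial segments, the well-known correlation between neighbouring bases serves as a substitute.

\begin{theorem}\label{th:Halton}
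Let $M\ge n$. Every unisolvent set $\Xi$ of Halton points with indices in $\{0,\ldots,M\}$ satisfies $L(\Xi)\gtrsim d_q^{3/2}/\sqrt M$ with an absolute constant.
\end{theorem}

\begin{proof}
As $L(\Xi)\ge1$, we may assume $d_q\ge8$ and $M\le d_q^3$. Put $l:=\lfloor d_q/4\rfloor$ and $J:=\{2l+1,2l+3,\ldots,4l-1\}$. Chebyshev's estimate gives $P:=p_{2l+1}\gtrsim d_q\log d_q$.

We have $\phi_p(i)=i/p-\lfloor i/p\rfloor+\theta$ with $0\le\theta<1/p$. Both $i/p$ and $\lfloor i/p\rfloor$ are monotone in $p$. By telescoping, the differences $a_j(i):=\phi_{p_j}(i)-\phi_{p_{j+1}}(i)\in[-1,1]$ therefore satisfy
\[
\sum_{j\in J}a_j(i)^2\le\sum_{j\in J}|a_j(i)|\le\frac{2M+l}P\le\frac{3M}P
\quad\text{for }0\le i\le M.
\]
By Hoeffding's inequality and a union bound, there are signs $\varepsilon_j$ such that
\[
\max_{0\le i\le M}\Big|\sum_{j\in J}\varepsilon_ja_j(i)\Big|
\le\sqrt{\frac{6M\log(4M+4)}P}\lesssim\sqrt{\frac M{d_q}}.
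\]
This bounds the polynomial $\sum_{j\in J}\varepsilon_j(x_j-x_{j+1})\in\Pcal$ at all candidates. Its maximum on the cube is $l$, which proves the claim.
\end{proof}

\section{Nodes with the optimal growth rate}\label{sec:upper}
For linear interpolation, good nodes are obtained from Hadamard matrices, compare \cite{Bos}. We use a lattice which is generated by a matrix of a similar kind. Two difficulties are caused by the weights. A dense change of variables does not preserve $\Pcal$, and neither do, in general, the Newton polynomials of the lattice. We overcome the first difficulty by a triangular factorization, and the second by mixing only variables whose weights differ by less than a factor of two.

\subsection{The generating matrix}
The following matrices behave like Hadamard matrices up to logarithmic factors and, in addition, have a well conditioned triangular factor.

\begin{lemma}\label{lem:matrix}
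Let $N\in\N$ and $K(N):=3(1+\lceil\log_2N\rceil)^7$. There is an invertible matrix $H\in[-1,1]^{N\times N}$ with a factorization $H=FU$, where $F$ is lower and $U$ is upper triangular, such that
\[
\|U\|_2\|U^{-1}\|_2\le K(N)\quad\text{and}\quad
\|H^{-1}x\|_2\le K(N)\|x\|_\infty\ \text{ for all }x\in\R^N.
\]
\end{lemma}

\begin{proof}
Starting from $A_0=F_0=U_0=[1]$, we construct matrices $A_s=F_sU_s$ of order $2^s$ with lower and upper triangular factors such that
\begin{equation}\label{eq:induction}
\|A_s^{\pm1}\|_2\le s+1,\qquad
|(A_s)_{ij}|^2\le\frac{6(s+1)}i,\qquad
\|F_s^{-1}\|_2,\|U_s^{-1}\|_2\le(s+1)^3.
\end{equation}
Let $A_s=OP$ be the polar decomposition, and let $V$ be a Haar distributed orthogonal matrix. Each entry of $V$ and of $OV$ is a coordinate of a uniform point on the sphere, and so its modulus exceeds $t$ with probability at most $2\exp(-2^{s-1}t^2)$. By a union bound, we can fix $V$ such that all these entries have squares at most $3(s+1)2^{-s}$. Define
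\[
A_{s+1}:=\begin{bmatrix}A_s&OV\\V^\intercal&0\end{bmatrix},
\quad\text{so that}\quad
A_{s+1}^{-1}=\begin{bmatrix}0&V\\V^\intercal O^\intercal&-V^\intercal PV\end{bmatrix}.
\]
Both matrices are the sum of an orthogonal matrix and a matrix of norm $\|A_s\|_2$. The first two estimates in \eqref{eq:induction} thus hold for $s+1$.

The matrix $V^\intercal A_s^{-1}OV=V^\intercal P^{-1}V$ is positive definite. It has a Cholesky factorization $C^\intercal C$ with upper triangular $C$ and $\|C^{-1}\|_2\le\sqrt{s+1}$. We take
\[
F_{s+1}:=\begin{bmatrix}F_s&0\\V^\intercal U_s^{-1}&-C^\intercal\end{bmatrix},\qquad
U_{s+1}:=\begin{bmatrix}U_s&F_s^{-1}OV\\0&C\end{bmatrix}.
\]
The off-diagonal blocks of their inverses are $C^{-\intercal}V^\intercal A_s^{-1}$ and $-A_s^{-1}OVC^{-1}$. Hence, both inverses have norm at most $(s+1)^3+(s+2)\sqrt{s+1}\le(s+2)^3$. This completes the induction.

Now let $s:=\lceil\log_2N\rceil$, and let $A=F'U$ consist of the leading $N\times N$ blocks of $A_s=F_sU_s$. By triangularity, $\|(F')^{-1}\|_2,\|U^{-1}\|_2\le(s+1)^3$, and $\|U\|_2\le\|F_s^{-1}A_s\|_2\le(s+1)^4$. Let $D$ be diagonal with $D_{ii}=(i/(6s+6))^{1/2}$, and put $H:=DA$ and $F:=DF'$. Then $|H_{ij}|\le1$. Since $\sum_{i\le N}1/i\le s+1$, we finally obtain
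\[
\|H^{-1}x\|_2\le(s+1)^6\|D^{-1}x\|_2\le\sqrt6\,(s+1)^7\|x\|_\infty.\qedhere
\]
\end{proof}

\subsection{Interpolation on the lattice}
Let $0<\Omega\le\omega_1$, and divide the variables into the groups
\[
J_s:=\{j\le d:2^{s-1}\Omega\le\omega_j<2^s\Omega\},\qquad s=1,2,\ldots.
\]
For each nonempty group, take $H_s=F_sU_s$ from Lemma~\ref{lem:matrix} with $N=|J_s|$. Let $H=FU$ be the block diagonal matrix with these blocks. For $j\in J_s$, we write $s_j:=s$ and $K_j:=K(|J_s|)$. Note that $H$ does not depend on $q$.

\begin{lemma}\label{lem:lattice}
Let $\kappa\ge q/\Omega$. Then $\Xi:=\{H\alpha/\kappa:\alpha\in\Lambda\}$ is a unisolvent subset of $Q$, and
\[
L(\Xi)^2\le e^\kappa\sum_{\alpha\in\Lambda}\frac1{\alpha!}
\prod_{j=1}^d\big(16\kappa2^{s_j}K_j^4\big)^{\alpha_j}.
\]
\end{lemma}

\begin{proof}
The nodes lie in $Q$ because $|\alpha|\le\kappa$ for $\alpha\in\Lambda$. We introduce the coordinates
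\[
t:=\kappa H^{-1}x\quad\text{and}\quad y:=Ut=\kappa F^{-1}x,
\]
so that the nodes are the points $t=\alpha\in\Lambda$.

\emph{Step 1: A projection onto $\Pcal$.}
Let $\Pi$ expand a polynomial into the monomials $y^\alpha$ and delete those with $\alpha\notin\Lambda$. Each $y_j$ is a combination of variables $x_i$ with $\omega_i\le\omega_j$. Hence, $\Pi$ maps into $\Pcal$. Each $y_j$ is also a combination of variables $t_i$ with $\omega_i\ge\omega_j$. For $\alpha\notin\Lambda$, the monomial $y^\alpha$ thus involves only monomials $t^\beta$ with $\beta\notin\Lambda$. Writing
\[
\Pi\sum_{\alpha\in\Lambda}a_\alpha\frac{t^\alpha}{\alpha!}=\sum_\alpha b_\alpha\frac{t^\alpha}{\alpha!},
\]
we conclude that $b_\alpha=a_\alpha$ for $\alpha\in\Lambda$. Moreover, $b_\alpha=0$ for $|\alpha|>\kappa$. We claim that
\begin{equation}\label{eq:Pi}
\sum_\alpha\frac{\lambda^\alpha b_\alpha^2}{\alpha!}
\le\sum_{\alpha\in\Lambda}\frac{\lambda^\alpha a_\alpha^2}{\alpha!}\prod_jK_j^{2\alpha_j}
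\end{equation}
for every $\lambda\in(0,\infty)^d$ which is constant on each group.

As $U$ is block diagonal, $\Pi$ preserves homogeneity in each group. It therefore suffices to prove \eqref{eq:Pi} for a polynomial which is homogeneous of some degree $\nu_s$ in each group $J_s$. Then $\lambda^\alpha$ is the same in all terms. The $t$-derivatives of this polynomial of orders $(\nu_s)_s$ form a tensor in $\bigotimes_s(\R^{J_s})^{\otimes\nu_s}$, whose squared Euclidean norm is $\prod_s\nu_s!\cdot\sum_\alpha a_\alpha^2/\alpha!$. The map $\Pi$ multiplies this tensor by $\bigotimes_s(U_s^{-\intercal})^{\otimes\nu_s}$ to obtain the $y$-derivatives, sets some entries to zero, and multiplies by $\bigotimes_s(U_s^\intercal)^{\otimes\nu_s}$. The norm grows by a factor of at most $\prod_sK(|J_s|)^{\nu_s}$, which proves \eqref{eq:Pi}.

\emph{Step 2: Passing to Newton polynomials preserves $\Pcal$.}
Let $\Psi$ be the linear map which sends $t^\alpha/\alpha!$ to $\binom t\alpha:=\prod_j\binom{t_j}{\alpha_j}$. We represent it as a differential operator, as is customary in the umbral calculus \cite{Rom}. With $\varphi(u):=\log(1+u)-u$, we have the identity of formal power series
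\[
\Psi e^{u\cdot t}=\prod_j(1+u_j)^{t_j}=e^{\sum_jt_j\varphi(u_j)}e^{u\cdot t}.
\]
Comparing coefficients in $u$, we find that, on polynomials,
\[
\Psi=\sum_{\beta\in\N_0^d}\frac{t^\beta}{\beta!}\prod_j\varphi(\partial_{t_j})^{\beta_j}.
\]
Assign the weighted degree $\sum_j\omega_j\alpha_j$ to $x^\alpha$. If $j\in J_s$, then $t_j$ and $\partial_{t_j}$ involve only the variables $x_i$ with $i\in J_s$. Multiplication by $t_j$ thus raises the weighted degree by less than $2^s\Omega$, while $\partial_{t_j}$ lowers it by at least $2^{s-1}\Omega$. The series $\varphi$ starts with a quadratic term, so each factor $t_j$ comes with at least two derivatives $\partial_{t_j}$. Hence $\Psi\Pcal\subset\Pcal$.

\emph{Step 3: The interpolant.}
Given data $f_\alpha\in[-1,1]$, $\alpha\in\Lambda$, form the forward differences
\[
a_\alpha:=\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta f_\beta,
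\qquad|a_\alpha|\le2^{|\alpha|}.
\]
With the coefficients $b_\alpha$ from Step~1, put $p:=\sum_\alpha b_\alpha\binom t\alpha$. By Steps~1 and 2, we have $p\in\Pcal$. At $t=\beta\in\Lambda$, only indices $\alpha\le\beta$ contribute. They belong to $\Lambda$, so Newton's formula gives the value $f_\beta$. Since all data can be interpolated, $\Xi$ is unisolvent.

\emph{Step 4: The size of the interpolant.}
For $\tau\in\R$ and $0\le i\le\kappa$, we have $(\tau-i)^2\le2\kappa(\tau^2/\kappa+i)$. For $\rho\ge4\kappa$, the binomial series therefore yields
\[
\sum_{0\le l\le\kappa}\frac{l!}{\rho^l}\binom\tau l^2
\le\sum_{l=0}^\infty\frac{(2\kappa/\rho)^l}{l!}\prod_{i=0}^{l-1}\Big(\frac{\tau^2}\kappa+i\Big)
=\Big(1-\frac{2\kappa}\rho\Big)^{-\tau^2/\kappa}\le e^{4\tau^2/\rho}.
\]
Choose $\lambda_j:=4\kappa2^{s_j}K_j^2$. For $x\in Q$, Lemma~\ref{lem:matrix} shows $\sum_{j\in J_s}t_j^2\le\kappa^2K(|J_s|)^2$, and thus $\sum_j4t_j^2/\lambda_j\le\kappa\sum_s2^{-s}\le\kappa$. By the Cauchy-Schwarz inequality,
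\[
p(x)^2\le\bigg(\sum_\alpha\frac{\lambda^\alpha b_\alpha^2}{\alpha!}\bigg)
\bigg(\sum_{|\alpha|\le\kappa}\frac{\alpha!}{\lambda^\alpha}\binom t\alpha^2\bigg)
\le e^\kappa\sum_\alpha\frac{\lambda^\alpha b_\alpha^2}{\alpha!}.
\]
The assertion follows from \eqref{eq:Pi} and $a_\alpha^2\le4^{|\alpha|}$.
\end{proof}

\subsection{Dimension independent estimate}
The factor $e^\kappa$ is harmless only if $\Omega$ is large. We therefore treat the finitely many variables of small weight separately, by the sparse tensor product construction of \cite{CCS}.

\begin{theorem}\label{th:optimal}
Assume that
\[
\sigma^\star:=\inf\Big\{\sigma>0:\sum_{j=1}^\infty e^{-\sigma\omega_j}<\infty\Big\}<\infty.
\]
For every $\sigma>\sigma^\star$, there is a constant $C=C(\omega,\sigma)$ such that
\[
L^\star\le Ce^{\sigma q/2}\quad\text{for all $d\in\N$ and all $q>0$}.
\]
For $\sigma<\sigma^\star$, no such constant exists.
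\end{theorem}

\begin{proof}
Fix $\sigma^\star<\sigma_0<\sigma_1<\sigma$, and let $\Omega\ge1$. We call the variables with $\omega_j<\Omega$ the head and the others the tail, and we form the groups $J_s$ of the tail. For $j\in J_s$, we have
\[
2^s\le2\omega_j\quad\text{and}\quad
|J_s|\le e^{2\sigma_0\omega_j}\sum_{i=1}^\infty e^{-\sigma_0\omega_i}.
\]
Thus $16\cdot2^{s_j}K_j^4\le C_1\omega_j^{29}$, where $C_1$ is independent of $\Omega$ and $d$. We fix $\Omega$ so large that
\[
C_1\sum_{j\in\N:\,\omega_j\ge\Omega}\omega_j^{29}e^{-\sigma_1\omega_j}\le1
\quad\text{and}\quad\sigma_1+\frac2\Omega<\sigma.
\]
Put $\kappa:=q/\Omega$ and $\xi_\beta:=H\beta/\kappa$. For $0\le q'\le q$, Lemma~\ref{lem:lattice} provides an interpolation operator $\Ical_{q'}$ of weighted degree $q'$ in the tail variables, the case $q'=0$ being trivial. Its nodes are the $\xi_\beta$ with $\omega\cdot\beta\le q'$. Multiplying each term in the bound of that lemma by $e^{\sigma_1(q-\omega\cdot\beta)}\ge1$ and summing over all $\beta$, we get
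\begin{equation}\label{eq:tail}
\|\Ical_{q'}\|^2\le e^{\kappa+\sigma_1q}
\exp\Big(\kappa C_1\sum_{\omega_j\ge\Omega}\omega_j^{29}e^{-\sigma_1\omega_j}\Big)
\le e^{(\sigma_1+2/\Omega)q}.
\end{equation}

The number $h$ of head variables is bounded in terms of $\omega$ and $\Omega$. By \cite{Chk}, there is a sequence of distinct points $\eta_0,\eta_1,\ldots\in[-1,1]$ such that the Lebesgue constant of $\{\eta_0,\ldots,\eta_i\}$ grows at most polynomially in $i$. Let $\Delta_i$ be the difference of the interpolation operators at the first $i+1$ and the first $i$ points, where the latter is zero for $i=0$. For $\alpha\in\N_0^h$, put $\Delta_\alpha:=\bigotimes_j\Delta_{\alpha_j}$ and $\eta_\alpha:=(\eta_{\alpha_j})_j$. Consider
\[
\Ical:=\sum_{\alpha\in\N_0^h:\,\omega\cdot\alpha\le q}\Delta_\alpha\otimes\Ical_{q-\omega\cdot\alpha}.
\]
If the head or the tail is empty, the corresponding factor is omitted. The operator $\Ical$ maps into $\Pcal$ and uses only the values at the $n$ nodes $(\eta_\alpha,\xi_\beta)$ with $(\alpha,\beta)\in\Lambda$.

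Evaluate $\Ical f$ at such a node $(\eta_{\alpha'},\xi_\beta)$. The terms with $\alpha\not\le\alpha'$ vanish. For $\alpha\le\alpha'$, the point $\xi_\beta$ is a node of $\Ical_{q-\omega\cdot\alpha}$. Since $\sum_{\alpha\le\alpha'}\Delta_\alpha$ is the tensor product interpolation on a grid that contains $\eta_{\alpha'}$, we obtain the value $f(\eta_{\alpha'},\xi_\beta)$. Hence, the nodes are unisolvent and $\Ical$ is their interpolation operator. The number of its terms and the norms $\|\Delta_\alpha\|$ are bounded by polynomials in $q$, independently of $d$. The upper bound now follows from \eqref{eq:tail}.

Conversely, assume that $L^\star\le Ce^{\sigma q/2}$ for all $d$ and $q$. By Lemma~\ref{lem:T}, each interval $(q-\omega_1,q]$ contains at most $2C^2e^{\sigma q}$ of the weights. Summing over $q=\omega_1,2\omega_1,\ldots$ shows that $\sum_je^{-\sigma'\omega_j}<\infty$ for every $\sigma'>\sigma$. Thus $\sigma\ge\sigma^\star$.
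\end{proof}

\begin{remark}
The summability condition $\{\tau_j^{-1}\}\in\ell^1(\N)$ of \cite[Theorem~4.6]{HMQ} implies $\sigma^\star\le1$. Under this condition alone, there are thus nodes with $L\le C(\omega,\varepsilon)e^{(1/2+\varepsilon)q}$ for every $\varepsilon>0$, uniformly in $d$.
\end{remark}

\section{Algebraically increasing radii of analyticity}\label{sec:algebraic}
We now combine the estimates for the weights of the dimension weighted fast multipole method.

\begin{corollary}\label{cor:algebraic}
Let the weights satisfy \eqref{eq:algebraic}, let $q\to\infty$, and let $d=d(q)$ satisfy $\omega_d>q$. Let $X$ consist of $M=M(q)\ge n$ independent uniform points in $Q$.
\begin{enumerate}
\item[(i)] The optimal Lebesgue constant is $L^\star=n^{1/2+o(1)}$.
\item[(ii)] Let $0\le\beta<1$ be fixed and $\log M\le n^{\beta+o(1)}$. With probability tending to one, every unisolvent $\Xi\subset X$ satisfies $L(\Xi)\ge n^{1-\beta/2-o(1)}$.
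\item[(iii)] Let $M\ge n(8n^4)^n$. With probability tending to one, some unisolvent $\Xi\subset X$ satisfies $L(\Xi)\le4L^\star$.
\item[(iv)] Let $\log M\le n^{o(1)}$, and let $\Xi\subset X$ be selected as in Corollary~\ref{cor:error}. Then the expected interpolation error of $f(x)=x_{d_q+1}$ is at least $n^{3/4-o(1)}$ times its best approximation error.
\item[(v)] Every unisolvent subset $\Xi$ of the first $M$ Halton points satisfies $L(\Xi)\ge n^{3/2-o(1)}/\sqrt M$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sigma^\star=1/r$, and Lemma~\ref{lem:count} shows that $m$, $d_q$ and $e^{q/r}$ all equal $n^{1+o(1)}$. Hence, (i) follows from Lemma~\ref{lem:T} and Theorem~\ref{th:optimal}. The claims (ii), (iv) and (v) follow from Theorem~\ref{th:random}, Corollary~\ref{cor:error} and Theorem~\ref{th:Halton}, respectively.

For (iii), choose $\Xi_0$ with $L(\Xi_0)\le2L^\star\le2n$, and put $\delta:=1/(4n^4)$. A candidate is within $\delta$ of a given node in all active coordinates with probability at least $(\delta/2)^n$. Except with probability $ne^{-n}$, every node of $\Xi_0$ thus has such a neighbour. Let $\Xi$ consist of one neighbour per node. Any $p\in\Pcal$ depends on fewer than $n$ variables and has degree less than $n$ in each. Markov's inequality for derivatives gives
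\[
\|p\|_{C(Q)}\le L(\Xi_0)\Big(\max_\Xi|p|+n^3\delta\|p\|_{C(Q)}\Big)
\le2L^\star\max_\Xi|p|+\frac12\|p\|_{C(Q)}.
\]
Therefore, $\Xi$ is unisolvent and $L(\Xi)\le4L^\star$.
\end{proof}

In (iv), the multiple $x_j/(1+2\tau_j)$ of $f$, with $j=d_q+1$, is bounded by one on the region of analyticity used in \cite{HMQ}. For the weights of that article, its best approximation error is $n^{-r+o(1)}$. Its expected interpolation error is at least $n^{-r+3/4-o(1)}$.

\begin{remark}\label{rem:oversampling}
The barrier in \textup{(ii)} depends on the use of exactly $n$ nodes, as the argument of \cite{KPUU} shows. Expanding into Legendre polynomials, we have $\|p\|_{C(Q)}^2\le n'\|p\|_{L^2}^2$ on $\Pcal$ for the uniform probability measure, with $n'=n^{1+o(1)}$ from Lemma~\ref{lem:count}. Let $M\ge Cn'\log n$ with a large absolute constant $C$. By \cite[Theorem~1]{CDL}, the mean of $p^2$ over $X$ lies between $\frac12\|p\|_{L^2}^2$ and $\frac32\|p\|_{L^2}^2$ for all $p\in\Pcal$, with probability tending to one. By \cite{BSS}, a weighted sum over at most $2n$ points of $X$ has the same property with other absolute constants. The corresponding least squares projection has norm $\lesssim\sqrt{n'}$ in $C(Q)$. The same candidates thus allow the exponent $1/2$ with $2n$ points, whereas no $n$ of them allow an exponent below $1$ if $\log M\le n^{o(1)}$.
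\end{remark}

\section{Conclusion}\label{sec:conclusion}
For algebraic weights and sufficiently many variables, we have determined how far the Lebesgue factor in the estimates of \cite{HMQ} can be reduced. The best possible order is $n^{1/2+o(1)}$. It is attained by nodes designed for the purpose, while every selection from $\exp(n^{o(1)})$ random candidates stays at $n^{1-o(1)}$ or above.

These results are asymptotic. They concern the interpolation step, and they do not bound the compression error of a particular kernel from below. We do not know whether polynomially many random candidates contain nodes with $L\le n^{1+o(1)}$, or whether exact Fekete points have the optimal exponent. It also remains open whether the bound of Theorem~\ref{th:random} holds for Halton segments of arbitrary polynomial length.

\begin{thebibliography}{99}

\bibitem{AB} H.~Avron and C.~Boutsidis.
Faster subset selection for matrices and applications.
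\emph{SIAM J. Matrix Anal. Appl.} 34 (2013).

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM J. Comput.} 41 (2012).

\bibitem{Bos} L.~Bos.
On the growth of Lebesgue constants for degree one Fekete points in terms of the dimension.
arXiv:2305.01699.

\bibitem{BCLSV} L.~Bos, J.-P. Calvi, N.~Levenberg, A.~Sommariva, and M.~Vianello.
Geometric weakly admissible meshes, discrete least squares approximations and approximate Fekete points.
\emph{Math. Comp.} 80 (2011).

\bibitem{BDSV} L.~Bos, S.~De~Marchi, A.~Sommariva, and M.~Vianello.
Computing multivariate Fekete and Leja points by numerical linear algebra.
\emph{SIAM J. Numer. Anal.} 48 (2010).

\bibitem{Chk} M.~A. Chkifa.
On the Lebesgue constant of Leja sequences for the complex unit disk and of their real projection.
\emph{J. Approx. Theory} 166 (2013).

\bibitem{CCS} A.~Chkifa, A.~Cohen, and C.~Schwab.
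High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs.
\emph{Found. Comput. Math.} 14 (2014).

\bibitem{CDL} A.~Cohen, M.~A. Davenport, and D.~Leviatan.
On the stability and accuracy of least squares approximations.
\emph{Found. Comput. Math.} 13 (2013). Correction in 19 (2019).

\bibitem{DGMMM} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o, and S.~Muro.
Asymptotic insights for projection, Gordon-Lewis and Sidon constants in Boolean cube function spaces.
arXiv:2302.00233.

\bibitem{HMQ} H.~Harbrecht, M.~Multerer, and J.~Quizi.
The dimension weighted fast multipole method for scattered data approximation.
arXiv:2402.09531.

\bibitem{HC} H.~He and G.~Cheng.
The smallest singular value of a random sign matrix: the Spielman-Teng conjecture.
arXiv:2611.32090.

\bibitem{HH} P.-A. Hofmann and M.~Hecht.
Multivariate Lebesgue bounds for Leja-type lower grids.
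arXiv:2610.40177.

\bibitem{KPUU} D.~Krieg, K.~Pozharska, M.~Ullrich, and T.~Ullrich.
Sampling projections in the uniform norm.
arXiv:2401.02220.

\bibitem{Ngu} H.~H. Nguyen.
Random matrices: overcrowding estimates for the spectrum.
\emph{J. Funct. Anal.} 275 (2018).

\bibitem{Rom} S.~Roman.
\emph{The Umbral Calculus}. Academic Press, 1984.

\bibitem{RV} M.~Rudelson and R.~Vershynin.
Hanson-Wright inequality and sub-gaussian concentration.
\emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{Sza} S.~J. Szarek.
Condition numbers of random matrices.
\emph{J. Complexity} 7 (1991).

\bibitem{Tro} J.~A. Tropp.
Column subset selection, matrix factorization, and eigenvalue optimization.
In \emph{Proc. 20th ACM-SIAM Symposium on Discrete Algorithms}, 2009.

\bibitem{Wei} F.~Wei.
Upper bound for intermediate singular values of random matrices.
\emph{J. Math. Anal. Appl.} 445 (2017).

\bibitem{YWS} X.~Yang, S.~Wen, and Y.~Shmalo.
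Extreme least singular values of random row submatrices with bounded-density subgaussian entries.
arXiv:2608.07410.

\end{thebibliography}
\end{document}
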